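\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\OP}{O_{\mathbb{P}}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rown}[1]{\|#1\|_{2\to\infty}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bG}{\mathbf{G}}
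\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\hX}{\hat{\mathbf{X}}}
\newcommand{\hU}{\hat{\mathbf{U}}}
\newcommand{\hD}{\hat{\mathbf{D}}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\bDelta}{\boldsymbol{\Delta}}
\newcommand{\bGamma}{\boldsymbol{\Gamma}}
\newcommand{\bLambda}{\boldsymbol{\Lambda}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}

\title{A Short Proof of Consistency and Asymptotic Normality\\ for Weighted Random Dot Product Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

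\begin{document}
\maketitle

\begin{abstract}
In the weighted random dot product graph of Marenco, Bermolen, Fiori, Larroca and Mateos, the $k$-th moment of an edge weight is an inner product of latent positions. Their main theorem says that a spectral embedding recovers all $N$ positions with error $N^{-1/2}\log^{k\theta}N$ when the weights are sub-Weibull with parameter $\theta$. We give a short proof of the bound $N^{-1/2}\log^{1/2}N$, for every $k$ and $\theta$. This implies their bound when $k\theta\geq 1/2$. When $0<k\theta<1/2$ their bound is false and ours is sharp. The proof rests on the observation that the square of the noise matrix is small in the maximum row sum norm. It uses the eigenvalue equation, Weyl's inequality and one scalar tail bound, which we prove. It needs no Davis--Kahan theorem, matrix concentration inequality, series expansion or leave-one-out eigenvectors. A second pass through the same equations gives the central limit theorem.
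\end{abstract}

\noindent\textbf{Keywords:} Weighted networks $\cdot$ Adjacency spectral embedding $\cdot$ Two-to-infinity norm $\cdot$ Central limit theorem

\section{Introduction}\label{sec:intro}

Many methods of network analysis begin by turning the nodes of a graph into points of a Euclidean space. The random dot product graph (RDPG)~\cite{young} gives this step a statistical meaning. Each node has a hidden vector in $\R^d$, and edge probabilities are inner products of these vectors. The adjacency spectral embedding (ASE)~\cite{sussman} estimates them from the leading eigenpairs of the adjacency matrix.

Marenco et al.~\cite{marenco} proposed a weighted version, the WRDPG, with one matrix $\bX[k]\in\R^{N\times d}$ of latent positions for each moment $k$ of the weights. They estimate $\bX[k]$ by the ASE $\hX[k]$ of $\bW^{(k)}$, the entrywise $k$-th power of the weight matrix. Their main theorem~\cite[Theorem 3.1]{marenco} states that, for sub-Weibull weights with parameter $\theta$ and a suitable orthogonal matrix $\bQ_k$,
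\begin{equation}\label{eq:source}
\rown{\hX[k]\bQ_k-\bX[k]}=\OP\big(N^{-1/2}\log^{k\theta}N\big).
\end{equation}
From its proof they derive a central limit theorem for a fixed row~\cite[Theorem 3.3 and Corollary 3.1]{marenco}.

Results of this kind are delicate because the eigenvectors depend on the noise that multiplies them. Three methods are in common use. The first combines the Davis--Kahan theorem, a random matrix bound on the spectral norm of the noise, and approximate commutation relations between the eigenvalue matrices and an aligning rotation. It goes back to~\cite{athreya,lyzinski} and was applied to weighted graphs in~\cite{gallagher}. It is also the method of~\cite{marenco}, where four remainder terms are treated through nine auxiliary statements. The second method expands the eigenvectors in powers of the noise~\cite{eldridge,cape}. The argument of Cape, Tang and Priebe~\cite{cape} is the shortest we know that gives both consistency and normality. It still uses the Davis--Kahan theorem and commutation relations, and it takes as hypotheses the bounds on the spectral norm and on powers of the noise, referring to~\cite{erdos} for the latter. The third method compares the eigenvectors with those of $N$ leave-one-out matrices~\cite{abbe}.

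These methods are built to reach sparse graphs. The theorems of~\cite{marenco} concern dense graphs, and for these much less is needed.

\subsection{Proposed approach and contributions}

Let $\bE=(\bW^{(k)}-\bX[k]\bX[k]^\top)/N$. If the maximum absolute row sum $\|\bE\|_\infty$ were small, then $\bE$ would shrink every vector in the maximum norm, and dependence would not matter. This is the setting of the deterministic bound of Fan, Wang and Zhong~\cite{fan}. For a random graph, however, $\|\bE\|_\infty$ is of order one.

The remedy is to apply the eigenvalue equation twice. An off-diagonal entry of $\bE^2$ is a sum of independent centered scalars. Bounding the entries one at a time already shows that $\|\bE^2\|_\infty$ is at most of order $\sqrt{\log N/N}$, which is exactly the rate we are after. We also align $\hX[k]$ directly with $\bX[k]$, instead of aligning their eigenvector bases. All that then remains of the commutation relations is a comparison of two positive semidefinite $d\times d$ matrices with nearly equal squares.

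This leads to the following results, under the assumptions of~\cite{marenco}.
\begin{itemize}
\item[(i)] Theorem~\ref{thm:consistency} bounds the error by $\OP(N^{-1/2}\log^{1/2}N)$. This gives \eqref{eq:source} for $k\theta\geq1/2$ and improves it for $k\theta>1/2$. For $0<k\theta<1/2$, the Erd\H{o}s--R\'enyi graph is a counterexample to \eqref{eq:source}.
\item[(ii)] Theorem~\ref{thm:clt} gives asymptotic normality of a row, conditionally on the node's positions of orders $k$ and $2k$, as in~\cite[Corollary 3.1]{marenco}. If one conditions on order $k$ alone, as in~\cite[Theorem 3.3]{marenco}, the limit is a mixture of normal laws. Corollary~\ref{cor:mixture} determines exactly when it is normal.
\end{itemize}

Several ingredients are borrowed. Controlling eigenvalues through counts of common neighbors is classical in the theory of quasi-random graphs~\cite{chung}. Iterating the eigenvalue equation to obtain entrywise information appears in~\cite{mitra,athreya,eldridge,cape}. The positive semidefiniteness produced by Procrustes alignment is a standard tool in matrix factorization~\cite{tu}. The square root inequality that we use is known~\cite{vanhemmen,schmitt}, and our tail bound is the truncation argument of Fuk and Nagaev~\cite{fuk}; we reprove both. First-order expansions such as \eqref{eq:expansion} below are also known~\cite{cape,abbe}. To our knowledge, what is new is the use of $\|\bE^2\|_\infty$ for the row-wise analysis, and the short proof that results.

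Section~\ref{sec:model} recalls the model and the estimator. Section~\ref{sec:results} states and proves the two theorems. Appendix~\ref{app:noise} proves the scalar estimates they use, and Appendix~\ref{app:sharp} verifies the counterexamples.

\subsection*{Notational conventions}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, $\rown{\cdot}$ for the largest Euclidean norm of a row, and $\|\cdot\|_\infty$ for the largest absolute row sum. For $\bY,\bY'\in\R^{N\times d}$, $\bB\in\R^{d\times d}$ and $\bG\in\R^{N\times N}$, looking at rows gives
\begin{equation}\label{eq:norms}
\begin{gathered}
\rown{\bY\bB}\leq\rown{\bY}\|\bB\|,\qquad
\rown{\bG\bY}\leq\|\bG\|_\infty\rown{\bY},\\
\|\bY^\top\bY'/N\|\leq\rown{\bY}\rown{\bY'}.
\end{gathered}
\end{equation}
The notation $\bB\succeq\bzero$ means that $\bB$ is symmetric and positive semidefinite.

We use $\OP$ in the strong sense of~\cite{marenco}: $\xi=\OP(f(N))$ means that for every $\alpha>0$ there is a $C$ such that $\Prob(|\xi|\geq Cf(N))\leq N^{-\alpha}$ for all large $N$. By the union bound, if polynomially many variables are uniformly $\OP(f(N))$, then so is their maximum. Throughout,
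\[
\eps:=\sqrt{\log N/N}.
\]

\section{Weighted RDPG model}\label{sec:model}

\subsection{Model specification}

Let $F$ be a distribution on sequences of vectors in $\R^d$. Draw sequences $\{\bx_i[m]\}_{m\geq0}$, $i=1,2,\dots$, independently from $F$, and let $\cF$ be the $\sigma$-field they generate. Put $\bX[m]=[\bx_1[m],\dots,\bx_N[m]]^\top$.

\begin{definition}[WRDPG~\cite{marenco}]\label{def:model}
A symmetric random matrix $\bW\in\R^{N\times N}$ follows the model $\mathrm{WRDPG}(F)$ if, given $\cF$, the entries $W_{ij}$ with $i<j$ are independent and
\begin{equation}\label{eq:moments}
\E[W_{ij}^m\mid\cF]=\bx_i[m]^\top\bx_j[m]\qquad\text{for all } m\geq0.
\end{equation}
\end{definition}

We allow either convention for loops: the diagonal is zero, or the definition applies to all $i\leq j$.

\subsection{Estimation of latent positions}

Let $\bW^{(k)}$ have entries $W_{ij}^k$. Let the diagonal matrix $\hD$ hold its $d$ eigenvalues of largest magnitude, and let the columns of $\hU$ be corresponding orthonormal eigenvectors. The ASE is $\hX[k]=\hU|\hD|^{1/2}$. For $k=0$, both $\bW^{(0)}$ and $\bX[0]\bX[0]^\top$ are the all-ones matrix, and the embedding is exact up to rotation. We therefore fix $k\geq1$ and abbreviate
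\[
\bX=\bX[k],\qquad \hX=\hX[k],\qquad \bx_i=\bx_i[k].
\]

We align $\hX$ with $\bX$ by the Procrustes rotation. Take a singular value decomposition $\bX^\top\hX=\bV_1\bLambda\bV_2^\top$ and set $\bQ=\bV_2\bV_1^\top$. This matrix is orthogonal, and
\begin{equation}\label{eq:procrustes}
\bX^\top\hX\bQ=\bV_1\bLambda\bV_1^\top\succeq\bzero.
\end{equation}

\subsection{Examples}

The following two loopless models will show that our statements cannot be improved. Both have $d=1$ and $x_i[0]=1$.

\begin{example}[Erd\H{o}s--R\'enyi graph]\label{ex:er}
The weights are independent $\mathrm{Bernoulli}(1/2)$ variables, so $x_i[m]=2^{-1/2}$ for $m\geq1$.
\end{example}

\begin{example}[Two blocks with equal means]\label{ex:blocks}
The nodes have independent types $\tau_i$, uniform on $\{1,2\}$. The weight $W_{ij}$ equals $\tau_i\tau_j$ with probability $1/(\tau_i\tau_j)$ and is zero otherwise. Here $x_i[m]=\tau_i^{m-1}$ for $m\geq1$. In particular, $x_i[1]=1$ and $x_i[2]=\tau_i$.
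\end{example}

\section{Asymptotic results}\label{sec:results}

Let $\bW$ follow $\mathrm{WRDPG}(F)$, with $F$, $d$ and $k$ fixed and $N\to\infty$. The assumptions are those of~\cite{marenco}, except that we need the first only at the order $k$ being estimated.

\begin{assumption}\label{as:rank}
The matrix $\bDelta=\E[\bx_1\bx_1^\top]$ is invertible.
\end{assumption}

\begin{assumption}[Sub-Weibull weights]\label{as:tail}
There are constants $\theta>0$ and $C_{ij}>0$ such that, for all $i<j$ and $t\geq0$,
\[
\Prob(|W_{ij}|\geq t\mid\cF)\leq2\exp\big(-(t/C_{ij})^{1/\theta}\big).
\]
\end{assumption}

\begin{remark}
We assume no uniform bound on the $C_{ij}$. Assumption~\ref{as:tail} serves only to show that $\bx_1[m]$ is a bounded random vector for each $m$ (Lemma~\ref{lem:bounded}). All our results hold under that weaker condition.
\end{remark}

\subsection{Consistency}

\begin{theorem}\label{thm:consistency}
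Under Assumptions~\ref{as:rank} and~\ref{as:tail},
\[
\rown{\hX\bQ-\bX}=\OP\big(N^{-1/2}\log^{1/2}N\big).
\]
In particular, \eqref{eq:source} holds whenever $k\theta\geq1/2$.
\end{theorem}

The probabilistic input is collected in the next proposition. It involves no eigenvectors, and Appendix~\ref{app:noise} proves it entry by entry. Part (b) is needed only for asymptotic normality.

\begin{proposition}\label{prop:noise}
Let $\bE=(\bW^{(k)}-\bX\bX^\top)/N$ and $\bS=\bX^\top\bX/N$. Under Assumption~\ref{as:tail}, $\rown{\bX}$ is almost surely bounded by a constant, and
\begin{itemize}
\item[(a)] $\|\bS-\bDelta\|$, $\rown{\bE\bX}$ and $\|\bE^2\|_\infty$ are $\OP(\eps)$;
\item[(b)] $\|\bX^\top\bE\bX/N\|$ and $\rown{\bE^2\bX}$ are $\OP(\eps^2)$.
\end{itemize}
\end{proposition}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:consistency}}]
Fix $\alpha>0$, take $N$ large, and work on an event of probability at least $1-N^{-\alpha}$ on which the bounds of Proposition~\ref{prop:noise} hold with a fixed constant. The argument is now deterministic. The symbol $O(\cdot)$ refers to the $2\to\infty$ norm for $N\times d$ matrices and to the spectral norm for $d\times d$ matrices. Products are estimated by \eqref{eq:norms}.

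Since $\bE$ is symmetric, $\|\bE\|^2$ is an eigenvalue of $\bE^2$, so $\|\bE\|^2\leq\|\bE^2\|_\infty=O(\eps)$. The nonzero eigenvalues of $\bX\bX^\top/N$ are those of $\bS=\bDelta+O(\eps)$. By Weyl's inequality, adding $\bE$ moves each ordered eigenvalue by at most $\|\bE\|$. Hence $d$ eigenvalues of $\bW^{(k)}/N$ lie in $[\gamma,2\|\bDelta\|]$, where $\gamma=\lambda_{\min}(\bDelta)/2$, and the others are $o(1)$. The former make up $\hD/N$. Set
\[
\bY=\hX\bQ,\qquad \bT=\bY^\top\bY/N=\bQ^\top\hD\bQ/N,\qquad \bB=\bX^\top\bY/N.
\]
Then $\bT\succeq\gamma\bI$, and $\bB\succeq\bzero$ by \eqref{eq:procrustes}. Since $\|\bB\|^2\leq\|\bS\|\|\bT\|$, all of $\bT$, $\bT^{-1}$ and $\bB$ are $O(1)$.

Multiplied on the right by $\bQ/N$, the eigenvalue equation $\hX\hD=\bW^{(k)}\hX$ reads
\begin{equation}\label{eq:eig}
\bY\bT=\bX\bB+\bE\bY.
\end{equation}
Multiplying \eqref{eq:eig} on the left by $\bE$ and by $\bY^\top/N$ gives, respectively,
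\begin{align}
\bE\bY\bT&=\bE\bX\bB+\bE^2\bY,\label{eq:eigE}\\
\bT^2&=\bB^2+\bY^\top\bE\bY/N.\label{eq:eigY}
\end{align}

By \eqref{eq:eig} and \eqref{eq:eigE}, there is a constant $C$ such that
\[
\rown{\bY}\leq C\big(1+\rown{\bE\bY}\big),\qquad
\rown{\bE\bY}\leq C\eps\big(1+\rown{\bY}\big).
\]
As soon as $C^2\eps\leq1/2$, these inequalities give $\bY=O(1)$ and $\bE\bY=O(\eps)$.

Next, let $\bv$ be a unit eigenvector of the symmetric matrix $\bT-\bB$ whose eigenvalue $\mu$ has $|\mu|=\|\bT-\bB\|$. Since $\bT^2-\bB^2=\bT(\bT-\bB)+(\bT-\bB)\bB$, we have $\bv^\top(\bT^2-\bB^2)\bv=\mu\,\bv^\top(\bT+\bB)\bv$. As $\bT+\bB\succeq\gamma\bI$, equation \eqref{eq:eigY} yields
\begin{equation}\label{eq:sqrt}
\gamma\|\bT-\bB\|\leq\|\bY^\top\bE\bY/N\|.
\end{equation}
Thus $\bT-\bB=O(\eps)$. Finally, \eqref{eq:eig} can be rewritten as
\begin{equation}\label{eq:error}
(\bY-\bX)\bT=\bE\bY-\bX(\bT-\bB).
\end{equation}
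The right-hand side is $O(\eps)$, and therefore so is $\bY-\bX$.
\end{proof}

\subsection{Asymptotic Normality}

Let $\bh_i\in\R^d$ be the $i$-th row of $\hX\bQ-\bX$. With $\{\by[m]\}_{m\geq0}\sim F$, define
\[
\bSigma(\bx,\bx')=\bDelta^{-1}\,\E\Big[\big(\bx'^\top\by[2k]-(\bx^\top\by[k])^2\big)\,\by[k]\by[k]^\top\Big]\,\bDelta^{-1}.
\]

\begin{theorem}\label{thm:clt}
Under Assumptions~\ref{as:rank} and~\ref{as:tail},
\begin{equation}\label{eq:expansion}
\rown{\hX\bQ-\bX-\bE\bX\bDelta^{-1}}=\OP\big(N^{-1}\log N\big).
\end{equation}
For each fixed $i$, almost surely, the conditional law of $\sqrt N\,\bh_i$ given $\cF$ converges weakly to $\cN\big(\bzero,\bSigma(\bx_i[k],\bx_i[2k])\big)$. So does its conditional law given $(\bx_i[k],\bx_i[2k])$.
\end{theorem}

\begin{proof}
Stay on the event of the previous proof and put $\bH=\bY-\bX=O(\eps)$. Subtract $\bE\bX\bT$ from \eqref{eq:eigE} and use Proposition~\ref{prop:noise} to get
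\[
\bE\bH\bT=\bE\bX(\bB-\bT)+\bE^2\bX+\bE^2\bH=O(\eps^2).
\]
So $\bE\bH=O(\eps^2)$, and consequently
\[
\bY^\top\bE\bY/N=\big(\bX^\top\bE\bX+\bX^\top\bE\bH+\bH^\top\bE\bY\big)/N=O(\eps^2).
\]
Now \eqref{eq:sqrt} gives $\bT-\bB=O(\eps^2)$, and \eqref{eq:error} becomes $\bH\bT=\bE\bX+O(\eps^2)$. Since $\bT=\bS+(\bX^\top\bH+\bH^\top\bY)/N=\bDelta+O(\eps)$, we obtain $\bH\bDelta=\bE\bX+O(\eps^2)$. This is \eqref{eq:expansion}.

Write $\bZ=N\bE$. Row $i$ of \eqref{eq:expansion} says that
\[
\sqrt N\,\bh_i=\bDelta^{-1}N^{-1/2}\sum_{j=1}^NZ_{ij}\bx_j+\OP\big(N^{-1/2}\log N\big).
\]
With $\alpha=2$, the exceptional events for the remainder have summable probabilities. Their conditional probabilities given $\cF$ are then almost surely summable, so the remainder is also negligible given $\cF$.

Given $\cF$, the vectors $Z_{ij}\bx_j$ are independent and have uniformly bounded third moments, by Lemma~\ref{lem:bounded}. We may therefore drop the term $j=i$. The other terms are centered, and by \eqref{eq:moments} their normalized sum has covariance
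\[
\frac1N\sum_{j\neq i}\big(\bx_i[2k]^\top\bx_j[2k]-(\bx_i^\top\bx_j)^2\big)\bx_j\bx_j^\top .
\]
By the strong law of large numbers, this tends almost surely to $\bGamma=\bDelta\,\bSigma(\bx_i[k],\bx_i[2k])\,\bDelta$. Lyapunov's central limit theorem shows that the normalized sum converges in law to $\cN(\bzero,\bGamma)$, which proves the claim given $\cF$. The last claim follows by dominated convergence, because the limit depends only on $(\bx_i[k],\bx_i[2k])$.
\end{proof}

\begin{remark}
Weak convergence means that the distribution functions converge at every continuity point of the limit. They thus converge everywhere when the limiting covariance has positive diagonal. Theorem~\ref{thm:clt} also covers the weighted stochastic block model of~\cite[Corollary 3.2]{marenco}, where the community of a node determines its whole latent sequence.
\end{remark}

The covariance in~\cite[Theorem 3.3]{marenco} depends on the position of order $k$ only. It is
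\[
\bar{\bSigma}(\bx)=\bDelta^{-1}\E\big[v(\bx,\by[k])\,\by[k]\by[k]^\top\big]\bDelta^{-1},\qquad
v(\bx,\by)=\operatorname{Var}\big(W_{ij}^k\mid\bx_i=\bx,\ \bx_j=\by\big).
\]

\begin{corollary}\label{cor:mixture}
For almost every $\bx$, the law of $\sqrt N\,\bh_i$ given $\bx_i[k]=\bx$ converges weakly to the mixture of the laws $\cN(\bzero,\bSigma(\bx,\bx_i[2k]))$ over the conditional distribution of $\bx_i[2k]$. This limit has covariance $\bar{\bSigma}(\bx)$. It equals $\cN(\bzero,\bar{\bSigma}(\bx))$ if and only if $\bSigma(\bx,\bx_i[2k])$ is almost surely constant given $\bx_i[k]=\bx$, as happens when $\bx_i[k]$ determines $\bx_i[2k]$.
\end{corollary}

\begin{proof}
The convergence follows from Theorem~\ref{thm:clt} by dominated convergence. By \eqref{eq:moments},
\[
v(\bx,\by)=\E\big[\bx_i[2k]^\top\bx_j[2k]\mid\bx_i=\bx,\ \bx_j=\by\big]-(\bx^\top\by)^2,
\]
so $\bar{\bSigma}(\bx)$ is the conditional mean of $\bSigma=\bSigma(\bx,\bx_i[2k])$. By Jensen's inequality, the characteristic function of the mixture satisfies
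\[
\E\big[e^{-\bt^\top\bSigma\bt/2}\mid\bx_i=\bx\big]\geq e^{-\bt^\top\bar{\bSigma}(\bx)\bt/2}.
\]
Equality holds for all $\bt$ exactly when $\bSigma$ is conditionally constant.
\end{proof}

\section{Conclusions}

Uniform consistency of the ASE in the WRDPG follows from the eigenvalue equation \eqref{eq:eig}, multiplied once by the noise and once by the embedding. The same three identities give asymptotic normality. The rate is $\sqrt{\log N/N}$ for every moment, so $k$ and $\theta$ affect only the constants. The argument does rely on density, since summing the absolute entries of $\bE^2$ discards cancellations that matter in very sparse graphs. In that regime the methods of~\cite{cape,abbe} remain the appropriate ones.

\appendix

\section{Proof of Proposition~\ref{prop:noise}}\label{app:noise}

We need a moment bound and a scalar tail bound. Recall that $\bZ=N\bE=\bW^{(k)}-\bX\bX^\top$.

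\begin{lemma}\label{lem:bounded}
Under Assumption~\ref{as:tail}, for each $m\geq1$ there is a constant $L_m$ such that $\|\bx_i[m]\|^2\leq L_m$ almost surely. Consequently, for each $p\geq1$, the moments $\E[|Z_{ij}|^p\mid\cF]$ are almost surely bounded by a constant that does not depend on $i$, $j$ or $N$.
\end{lemma}

\begin{proof}
Integrating the tail bound for the single pair $(1,2)$ gives, almost surely,
\[
\bx_1[m]^\top\bx_2[m]\leq\E[|W_{12}|^m\mid\cF]\leq2\,C_{12}^m\,\Gamma(m\theta+1)=:L_m.
\]
The closed set $\{(\bx,\by):\bx^\top\by\leq L_m\}$ therefore contains the support of $(\bx_1[m],\bx_2[m])$. This support is $K\times K$, where $K$ is the support of $\bx_1[m]$. Taking $\bx=\by\in K$ proves the first claim. By \eqref{eq:moments} and the Cauchy--Schwarz inequality, $\E[W_{ij}^{2pk}\mid\cF]\leq L_{2pk}$ for all $i,j$ and all integers $p\geq1$, and $|\bx_i^\top\bx_j|\leq L_k$. The second claim follows.
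\end{proof}

\begin{lemma}\label{lem:tail}
Let $\xi_1,\xi_2,\dots$ be at most $n$ independent random variables with $\E|\xi_l|^p\leq\mu_p<\infty$ for all $l$ and all $p\geq1$. For every $\alpha>0$ there are $C$ and $n_0$, depending only on $\alpha$ and $(\mu_p)$, such that
\[
\Prob\Big(\Big|\sum_l(\xi_l-\E\xi_l)\Big|\geq C\sqrt{n\log n}\Big)\leq n^{-\alpha}\qquad\text{for } n\geq n_0.
\]
\end{lemma}

\begin{proof}
After replacing $\mu_p$ by $2^p\mu_p$, we may assume $\E\xi_l=0$. Let $\lambda=\sqrt{\log n/n}$ and $\eta_l=\min(\xi_l,1/\lambda)$, so that $\E\eta_l\leq0$ and $\E\eta_l^2\leq\mu_2$. Since $e^u\leq1+u+u^2$ for $u\leq1$, we have $\E\exp(\lambda\sum_l\eta_l)\leq\exp(n\lambda^2\mu_2)=n^{\mu_2}$. Markov's inequality gives
\[
\Prob\Big(\sum_l\xi_l\geq C\sqrt{n\log n}\Big)
\leq\Prob\Big(\lambda\sum_l\eta_l\geq C\log n\Big)+\sum_l\Prob(\xi_l>1/\lambda)
\leq n^{\mu_2-C}+n\mu_p\lambda^p.
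\]
With $C=\mu_2+\alpha+1$ and $p>2\alpha+2$, this is $o(n^{-\alpha})$. The same bound applies to the variables $-\xi_l$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:noise}}]
Lemma~\ref{lem:bounded} bounds $\rown{\bX}$. Lemma~\ref{lem:tail}, applied to the entries of $\sum_i\bx_i\bx_i^\top$, gives $\|\bS-\bDelta\|=\OP(\eps)$.

From now on we condition on $\cF$. The $Z_{ij}$ with $i\leq j$ are independent, and they are centered when $i<j$. They and their pairwise products have uniformly bounded moments of every order, by Lemma~\ref{lem:bounded}. We apply Lemma~\ref{lem:tail} coordinatewise, with $n=N$ unless stated otherwise. Its constants depend neither on the indices nor on the latent positions, so the resulting bounds are uniform and also hold unconditionally. Note that $\sqrt{N\log N}=N\eps$.

\emph{(a)} Row $i$ of $\bZ\bX$ is $\sum_jZ_{ij}\bx_j$. It has independent terms and mean $O(1)$, so it is $\OP(N\eps)$. Likewise $(\bZ^2)_{ii}=\sum_lZ_{il}^2$ has mean $O(N)$, so it is $\OP(N)$. For $i\neq j$,
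\[
(\bZ^2)_{ij}=Z_{ij}(Z_{ii}+Z_{jj})+\sum_{l\neq i,j}Z_{il}Z_{lj}.
\]
These $N-1$ terms are centered, and they are independent because they involve disjoint sets of edges. So $(\bZ^2)_{ij}=\OP(N\eps)$. Summing along a row gives $\|\bZ^2\|_\infty=\OP(N^2\eps)$. Since $\bE=\bZ/N$, part (a) follows.

\emph{(b)} An entry of $\bX^\top\bZ\bX$ has mean $O(N)$ and is a sum of independent terms, one for each pair $i\leq j$. Lemma~\ref{lem:tail} with $n=N^2$ shows that it is $\OP(N\sqrt{\log N})$, and hence $\OP(N^2\eps^2)$.

For the last bound put $\bu_{ij}=\sum_{l\neq i}Z_{jl}\bx_l$. Row $i$ of $\bZ^2\bX$ equals
\[
(\bZ^2)_{ii}\,\bx_i+Z_{ii}\bu_{ii}+\sum_{j\neq i}Z_{ij}\bu_{ij}.
\]
By Lemma~\ref{lem:tail}, all the $\bu_{ij}$ and $Z_{ii}$ are $\OP(N\eps)$, so the first two terms are $\OP(N^2\eps^2)$. For $j\neq i$, the vector $\bu_{ij}$ depends only on entries of $\bZ$ outside row and column $i$. Condition on those entries and let $M=\max_{j\neq i}\|\bu_{ij}\|$. If $M=0$ the third term vanishes. Otherwise Lemma~\ref{lem:tail}, applied to the centered vectors $Z_{ij}\bu_{ij}/M$, bounds it by $M\cdot\OP(N\eps)=\OP(N^2\eps^2)$. Dividing by $N^2$ proves part (b).
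\end{proof}

\section{Sharpness of the statements}\label{app:sharp}

Weights bounded by $b$ satisfy Assumption~\ref{as:tail} for every $\theta>0$, with $C_{ij}=b/(\log2)^\theta$. Examples~\ref{ex:er} and~\ref{ex:blocks} therefore satisfy both assumptions for all $k$ and $\theta$. Since $d=1$, the only alternative to $\bQ$ is $-\bQ$. By Theorem~\ref{thm:consistency}, that choice leaves an error of order one at every node.

\paragraph{The rate.}
In Example~\ref{ex:er}, let $D_i$ be the degree of node $i$. For every $k\geq1$, expansion \eqref{eq:expansion} reads
\[
h_i=\sqrt2\,(D_i-N/2)/N+\OP(\eps^2).
\]
The degree $D_1$ is $\mathrm{Binomial}(N-1,1/2)$. By Stirling's formula it equals $\lceil N/2+N\eps\rceil$ with probability $N^{-5/2+o(1)}$. Hence, for large $N$ and with probability at least $N^{-3}$, the error exceeds $\eps$ for both choices of sign. No bound $\OP(f(N))$ with $f(N)=o(\eps)$ can hold, so \eqref{eq:source} fails whenever $0<k\theta<1/2$.

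The failure is not due to the strong meaning of $\OP$. With probability tending to one, $\max_iD_i=N/2+(1+o(1))N\eps/\sqrt2$~\cite[Chapter 3]{bollobas}, and then the error is at least $(1-o(1))\eps$.

The same example locates a gap in the original proof. Every entry of $\bZ$ is $\pm1/2$, so $\|\bZ\|\geq\sqrt N/2$, whereas \cite[Lemma A.3]{marenco} asserts that $\|\bZ\|=\OP(\log^{k\theta}N)$.

\paragraph{The limit law.}
In Example~\ref{ex:blocks} with $k=1$, conditioning on $x_i[1]=1$ gives no information, and $\Sigma(1,\tau_i)=\frac32\tau_i-1$. By Corollary~\ref{cor:mixture}, $\sqrt N\,h_i$ converges in law to
\[
\tfrac12\,\cN(0,\tfrac12)+\tfrac12\,\cN(0,2).
\]
This differs from the law $\cN(0,\frac54)$ given by~\cite[Theorem 3.3]{marenco}. Any other choice of signs that keeps the scaled error tight agrees with $\bQ$ with probability tending to one, so it has the same limit.

Finally, distribution functions need not converge at a discontinuity of the limit. For the loopless complete graph with unit weights and $x_i[m]=-1$, the error is $1\pm\sqrt{1-1/N}>0$, while the limit law is the point mass at zero.

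\end{document}
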